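# The Value of a Factorization in Multi-Layer Linear Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a signal measured through a product of $L$ independent Gaussian matrices, and ask how many matrix–vector products are saved by having access to the factors. All results are in the limit of large dimension. For a Gaussian signal, square factors and no noise, multi-layer approximate message passing (ML-AMP) reaches mean-squared error $\varepsilon$ with at most $L^2(L+1)/\varepsilon$ products. This is optimal within a factor 3 as $\varepsilon\to0$. Every algorithm that multiplies only by the full matrix and its transpose needs on the order of $\varepsilon^{-(L+1)/2}$ products. With a small noise variance $\Delta$ and fixed $L$, the cost of a near-optimal error is of order $\Delta^{-1/(L+1)}$ with the factors, and at least of order $\Delta^{-1/2}$ without them. We also prove a separation, polynomial against exponential in $L$, for noiseless sparse regression with equal hidden and output widths. Finally, for square noiseless networks with a Gaussian signal and smooth bi-Lipschitz activations, the state evolution error after $t$ iterations is asymptotic to $L(L+1)/(2t)$, whatever the activations.

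---

Manoel, Krzakala, Mézard and Zdeborová [1] introduced ML-AMP to reconstruct a signal observed through several random layers. Their first example is regression with a design matrix that is a product of two random matrices. When the hidden layer is noiseless, they find that ML-AMP reaches the same error as vector AMP [2], which ignores the factorization. This is natural, since the posterior then depends on the product alone. The factorization carries no information, and one may wonder whether it is of any use. We show that it makes the reconstruction exponentially cheaper in the depth, when cost is counted in matrix–vector products.

Section I defines the model and the cost. Section II bounds the number of iterations of ML-AMP. Section III proves lower bounds for arbitrary adaptive algorithms, with and without the factors. Section IV compares them on linear systems, ridge regression and sparse regression.

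## I. Problem statement

**Model:** Let $W^{(\ell)}\in\mathbb R^{n_{\ell-1}\times n_\ell}$, $\ell=1,\dots,L$, have independent $\mathcal N(0,1/n_\ell)$ entries. The signal $x\in\mathbb R^{n_L}$ has i.i.d. entries from a centered law $P_X$ of variance $\rho>0$. We observe

$$y=\Phi x+\sqrt\Delta\,\xi,\qquad \Phi=W^{(1)}\cdots W^{(L)},\tag{1}$$

with $\xi$ standard Gaussian. The hidden variables are $h_L=x$ and $h_{\ell-1}=W^{(\ell)}h_\ell$. The sizes diverge with $n_\ell/n_L\to\nu_\ell\in(0,\infty)$, and $\alpha_\ell=\nu_{\ell-1}/\nu_\ell$. We call the signal *Gaussian* if $P_X=\mathcal N(0,1)$, and the model *square* if all $n_\ell$ are equal.

For a Gaussian signal, the known spectrum of $\Phi$ [3] gives the minimum mean-squared error as $\mathrm{MMSE}=1-d$, where $d$ is the unique solution in $(0,\min_\ell\nu_\ell]$ of

$$\Delta\,d/\nu_0=\prod_{\ell=0}^L(1-d/\nu_\ell).\tag{2}$$

**Cost of an algorithm:** An algorithm receives $y$. At each step it chooses an available matrix, or its transpose, and a vector, and it receives their product. These choices may be randomized and may depend in any measurable way on what was seen before. All other computation is free. The sequence of matrices used is the *schedule*. The *error* of the output $\hat x$ is $\liminf \mathbb E\|\hat x-x\|^2/n_L$.

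The depth and the number of products stay bounded as the sizes diverge. Our bounds therefore concern iterative methods, and not direct ones such as Gaussian elimination.

**Context:** The state evolution of ML-AMP was proved in [4], [5]. Versions for rotationally invariant layers appear in [6], [7], and memory AMP [8] handles one such matrix through matrix–vector products. The optimality of Bayes AMP among first-order methods, iteration by iteration, goes back to [9].

For a single random matrix, optimal average-case methods come from orthogonal polynomials, and their rate is set by the edge of the spectrum [10], [11]. The case $L=1$ of our results belongs to that theory. The square-root dependence on the condition number is optimal in the worst case, even for randomized algorithms [12]–[14]. Our Lemma 2 adapts the block Krylov reduction of Chewi et al. [12] to several matrices, and moment matching is also used in [12], [13].

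To our knowledge, the dependence on depth found below is new, as is the resulting separation between access to the factors and access to their product.

## II. Algorithm and analysis

**ML-AMP:** For model (1), with variances replaced by their limits, the algorithm of [1] reads as follows. Set $b_0=y$, $\hat h_\ell(0)=0$ and $g_\ell(-1)=0$. At iteration $t$, compute for $\ell=1,\dots,L$

$$\begin{aligned}
\omega_\ell(t)&=W^{(\ell)}\hat h_\ell(t)-V_\ell(t)\,g_\ell(t-1),\\
g_\ell(t)&=\frac{b_{\ell-1}(t)-\omega_\ell(t)}{S_{\ell-1}(t)+V_\ell(t)},\\
b_\ell(t)&=\hat h_\ell(t)+S_\ell(t)\,W^{(\ell)\top}g_\ell(t).
\end{aligned}\tag{3}$$

Then set, for $\ell<L$,

$$\hat h_\ell(t+1)=V_\ell(t+1)\left[\frac{b_\ell(t)}{S_\ell(t)}+\frac{\omega_{\ell+1}(t)}{V_{\ell+1}(t)}\right].$$

The estimate $\hat h_L(t+1)$ of $x$ is the posterior mean under $P_X$, with $b_L(t)$ treated as $x$ plus Gaussian noise of variance $S_L(t)$. One iteration costs $2L$ products.

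**State evolution:** The variances start from $V_\ell(0)=\rho$ and obey, with $S_0=\Delta$,

$$S_\ell(t)=\frac{S_{\ell-1}(t)+V_\ell(t)}{\alpha_\ell},\qquad
\frac1{V_\ell(t+1)}=\frac1{S_\ell(t)}+\frac1{V_{\ell+1}(t)}.\tag{4}$$

At the last layer the second equation is replaced by $V_L(t+1)=\mathrm{mmse}(S_L(t))$, where $\mathrm{mmse}(S)$ is the minimum error for $X\sim P_X$ in Gaussian noise of variance $S$. For a Gaussian signal this is again (4), with $V_{L+1}=1$. In the notation of [1], $V_\ell=\rho_\ell-m^{(\ell)}$ and $S_\ell=1/\hat m^{(\ell)}$.

When the scalar posterior mean is Lipschitz, the error of ML-AMP after $t$ iterations converges to $V_L(t)$ [4, Thm. 1 and Sec. 4.2]. For a Gaussian signal we also verify this directly in Section III.

Define the single-layer threshold $\alpha_{\rm AMP}=\sup_{S>0}\mathrm{mmse}(S)/S$, and put

$$c_\ell=\tfrac12\,\ell\,(2L+1-\ell).$$

Then $c_0=0$, $c_\ell-c_{\ell-1}=L+1-\ell$, and $c_L=c_{L+1}=L(L+1)/2$.

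**Theorem 1.**

*(a) For a Gaussian signal, any widths and any $\Delta\ge0$,*
$$V_L(t)-\mathrm{MMSE}\le(1-\mathrm{MMSE})\,\frac{L(L+1)}{2(t+2L-1)}.$$

*(b) For a Gaussian signal, a square model and $\Delta>0$, write $\eta=\mathrm{MMSE}$. Then*
$$V_L(t)-\eta\le c_L\,\eta^{1-L}e^{-\eta t/c_L}.$$

*(c) For any $P_X$ and $\Delta=0$, if $\theta=\alpha_{\rm AMP}/\min_{\ell<L}\nu_\ell<1$, then*
$$V_L(t)\le\rho\Big(\frac e{1-\theta}\Big)^{L-1}\theta^{\,t/L}.$$

Part (a) does not involve the condition number of $\Phi$. Part (c) attaches a rate, at every depth, to the observation of [1] that it suffices for each width to exceed the single-layer threshold. Both parts follow from a comparison principle.

**Lemma 1.** *Let $\bar V_\ell(t)>0$ for $1\le\ell\le L$ and $d_\ell(t)\in\mathbb R$ for $0\le\ell\le L$ satisfy, for all $t\geq 0$:*

1. *$\bar V_\ell(0)\ge\rho$, and $\Delta\,d_0(t)\le(\nu_0-d_0(t))\bar V_1(t)$;*
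2. *if $\ell\ge1$ and $d_\ell(t)>0$, then $d_\ell(t)\bar V_\ell(t)\le d_{\ell-1}(t)\bar V_\ell(t+1)$;*
3. *$\bar V_\ell(t+1)=(1-d_\ell(t)/\nu_\ell)\bar V_{\ell+1}(t)$ for $1\le\ell<L$;*
4. *either $d_L(t)=\alpha_{\rm AMP}$, or the signal is Gaussian and condition 3 also holds at $\ell=L$ with $\bar V_{L+1}=1$.*

*Then $V_\ell(t)\le\bar V_\ell(t)$ for all $\ell$ and $t$.*

*Proof.* Assume the conclusion at time $t$. We show by induction on $\ell$ that

$$\nu_\ell/S_\ell(t)\ge d_\ell(t)/\bar V_\ell(t+1).\tag{5}$$

We may suppose $d_\ell>0$, and then $d_{\ell-1}>0$ by condition 2. We have $S_{\ell-1}\le(\nu_{\ell-1}/d_{\ell-1}-1)\bar V_\ell(t)$. This is condition 1 when $\ell=1$, and otherwise follows from (5) at $\ell-1$ and condition 3. Hence

$$\frac{\nu_\ell}{S_\ell}=\frac{\nu_{\ell-1}}{S_{\ell-1}+V_\ell}\ge\frac{d_{\ell-1}}{\bar V_\ell(t)}\ge\frac{d_\ell}{\bar V_\ell(t+1)}.$$

Condition 3 gives $1/V_{\ell+1}(t)\ge(1-d_\ell/\nu_\ell)/\bar V_\ell(t+1)$. Adding $1/S_\ell(t)$ and using (5) yields $V_\ell(t+1)\le\bar V_\ell(t+1)$. If $d_L=\alpha_{\rm AMP}$, the last layer follows instead from $V_L(t+1)\le\alpha_{\rm AMP}S_L(t)$ and (5). ∎

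*Proof of Theorem 1(a).* With $d$ from (2), take

$$d_\ell(t)=d\Big(1-\frac{c_\ell}{t+\ell+L}\Big),\qquad
\bar V_\ell(t)=\prod_{j=\ell}^L\Big(1-\frac d{\nu_j}+\frac d{\nu_j}\,\frac{c_j}{t+\ell+L-1}\Big).$$

Conditions 3 and 4 hold by construction. Since $c_j\ge L+\ell-1$ for $j\ge\ell$, every factor is at least 1 at $t=0$. The rest of condition 1 follows from $d_0=d$, from $\bar V_1\ge\prod_{j\ge1}(1-d/\nu_j)$, and from (2).

For condition 2, put $s=t+\ell+L$ and $r=L+1-\ell$. From time $t$ to $t+1$, each of the $r$ factors is multiplied by at least $1-1/s$. So $\bar V_\ell(t+1)/\bar V_\ell(t)\ge1-r/s$. If $d_\ell>0$, then $s>c_\ell\ge c_{\ell-1}+1$, so $d_{\ell-1}>0$, and

$$\Big(1-\frac rs\Big)\Big(1-\frac{c_{\ell-1}}{s-1}\Big)\ge1-\frac{r+c_{\ell-1}}s=1-\frac{c_\ell}s.$$

This is condition 2. The bound $V_L\le\bar V_L$ is the claim. ∎

*Proof of Theorem 1(b).* By (2), $\eta^{L+1}=\Delta(1-\eta)$. So (4) has the fixed point $V^*_\ell=\eta^{L+1-\ell}$, $S^*_\ell=V^*_\ell/(1-\eta)$. Put $v_\ell=V_\ell/V_\ell^*-1$ and $s_\ell=S_\ell/S^*_\ell-1$, so that $s_0=v_{L+1}=0$. Bounding a harmonic mean by an arithmetic mean, we get

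$$s_\ell=\eta s_{\ell-1}+(1-\eta)v_\ell,\qquad v_\ell(t+1)\le(1-\eta)s_\ell(t)+\eta v_{\ell+1}(t).$$

The right-hand sides define an order-preserving linear map of $v$. Test it on $\bar v_\ell=c_\ell-\eta c_{\ell-1}$, which lies in $[1,c_L]$ for $1\le\ell\le L$. Then $\bar s_\ell=(1-\eta)c_\ell$. Since $c_{\ell+1}-2c_\ell+c_{\ell-1}=-1$ and $\bar v_{L+1}\ge0$, the image of $\bar v$ is at most $\bar v-\eta\le(1-\eta/c_L)\bar v$. Finally $v(0)\le\eta^{-L}\bar v$, so $v_L(t)\le c_L\eta^{-L}(1-\eta/c_L)^t$. ∎

*Proof of Theorem 1(c).* Put $q=\theta^{1/L}$ and $d_\ell=q^\ell\min_{j<L}\nu_j$, so that $d_L=\alpha_{\rm AMP}$. Take

$$\bar V_\ell(t)=\rho\,q^{t+\ell-L}\;\frac{\prod_{j=\ell}^{L-1}(1-d_j/\nu_j)}{\prod_{j=1}^{L-1}(1-q^j)}.$$

Condition 1 holds because $d_j/\nu_j\le q^j$ for $j<L$. Conditions 2 and 3 are equalities. It remains to use $1-q^j\ge(j/L)(1-\theta)$ and $L!/L^L\ge e^{1-L}$. ∎

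**Non-linear activations:** The constant in Theorem 1(a) is sharp, and it persists beyond the linear model. Consider a square network with a Gaussian signal, $h_{\ell-1}=f_\ell(W^{(\ell)}h_\ell)$ and $y=h_0$. Let $\rho_\ell$ be the limiting second moment of the entries of $h_\ell$. With independent $\omega\sim\mathcal N(0,\rho_\ell-V)$ and $Z,Z'\sim\mathcal N(0,1)$, set

$$z=\omega+\sqrt V Z,\qquad h=f_\ell(z),\qquad b=h+\sqrt S Z'.$$

Let $\mathcal E_\ell(V,S)$ and $\mathcal E^z_\ell(V,S)$ be the minimum errors for $h$ and for $z$ given $(\omega,b)$. Then $\mathcal F_\ell=(V-\mathcal E^z_\ell)/V^2$ is the average Fisher information of $b$ about $\omega$. The state evolution of [1] is

$$1/S_\ell(t)=\mathcal F_\ell(V_\ell(t),S_{\ell-1}(t)),\qquad V_\ell(t+1)=\mathcal E_{\ell+1}(V_{\ell+1}(t),S_\ell(t)),$$

with $S_0=0$, $V_\ell(0)=\rho_\ell$ and $V_L(t+1)=S_L(t)/(1+S_L(t))$.

**Theorem 2.** *Suppose each $f_\ell$ is $C^2$, with $1/C\le f_\ell'\le C$ and $|f''_\ell|\le C$ for some constant $C$. Then this state evolution satisfies $t\,V_L(t)\to L(L+1)/2$.*

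*Proof.* By data processing and the convexity of Fisher information, $\mathcal E_\ell$ is nondecreasing and $\mathcal F_\ell$ is nonincreasing in both arguments. The map $F:V(t)\mapsto V(t+1)$ therefore preserves order, and $V(t)$ is nonincreasing in $t$.

We first show that $V(t)\to0$. The best estimator proportional to $b$, the estimator $f_\ell^{-1}(b)$ and the Cramér–Rao inequality give, respectively,

$$V_\ell(t+1)\le\frac{\rho_\ell S_\ell(t)}{\rho_\ell+S_\ell(t)},\qquad \mathcal E^z_\ell\le C^2S,\qquad 1/\mathcal F_\ell\le C^2(C^2V+S).$$

Suppose that $S_{\ell-1}(t)\to0$ and $V_\ell(t)\to V>0$. The second bound gives $S_\ell(t)\to V$, and the first then gives $V<V$. Hence $V_\ell\to0$, and $S_\ell\to0$ by the third bound. Induction on $\ell$ covers all layers.

Next put $\beta_\ell=\mathbb E\,f_\ell'(\sqrt{\rho_\ell}Z)^{-2}$. We claim that, as $V\to0$ and $S/V\to0$,

$$\mathcal E^z_\ell=(\beta_\ell+o(1))S,\qquad \mathcal E_\ell=S-(\beta_\ell+o(1))S^2/V.\tag{6}$$

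For $\mathcal E^z_\ell$, the estimator $f_\ell^{-1}(b)$ gives the upper bound by dominated convergence. The van Trees inequality gives the lower bound $\mathbb E\big[S/(\mathbb E[f_\ell'(z)^2|\omega]+S/V)\big]$.

For $\mathcal E_\ell$, use Brown's identity $\mathcal E_\ell=S-S^2\,\mathbb EJ(b|\omega)$, where $J$ is the Fisher information of the conditional law under translation. The Cramér–Rao and Gaussian Poincaré inequalities give the first bound below, and data processing gives the second:

$$\frac1{V\,\mathbb E[f_\ell'(z)^2|\omega]+S}\le J(b|\omega)\le J(h|\omega)=\mathbb E\left[\frac{\big(Z/\sqrt V+f_\ell''(z)/f_\ell'(z)\big)^2}{f_\ell'(z)^2}\,\middle|\,\omega\right].$$

Both sides have mean $(\beta_\ell+o(1))/V$. This proves (6).

Fix $\gamma>0$, put $\beta_{L+1}=1$, and define

$$T_\ell(s)=\prod_{j=\ell}^L\frac{\gamma c_j}{\beta_{j+1}\,s}.$$

At $V=T(s)$, equation (6) gives successively $S_\ell=T_\ell(s)\,(1+\gamma c_{\ell-1}/s+o(1/s))$ for $\ell=1,\dots,L$. It then gives

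$$\frac{F_\ell(T(s))}{T_\ell(s)}=1-\frac{\gamma(L+1-\ell)}s+o(1/s),\qquad\text{while}\qquad\frac{T_\ell(s+1)}{T_\ell(s)}=1-\frac{L+1-\ell}s+o(1/s).$$

If $\gamma>1$, then $F(T(s))\le T(s+1)$ for all $s\ge s_0$. Since $V(t_0)\le T(s_0)$ for some $t_0$, we get $V(t_0+t)\le T(s_0+t)$.

If $\gamma<1$, the inequality is reversed for large $s$. Taking $s_0$ large enough that also $T(s_0)\le V(0)$, we get $V(t)\ge T(s_0+t)$. As $T_L(s)=\gamma c_L/s$, letting $\gamma\to1$ finishes the proof. ∎

The trial functions suggest why ML-AMP is fast. The errors of the layers settle on different scales $t^{-(L+1-\ell)}$. Each factor then needs to be inverted only down to singular values of order $1/t$, although those of the product are far smaller.

## III. Lower bounds and optimality

In this section the model is (1) and the signal is Gaussian.

**The large-size limit:** We use the Fock space form of asymptotic freeness [15], [16]. Take finitely many independent standard Gaussian vectors, independent of the matrices and each living in one layer. We call them *sources*; $x$ and $\xi$ are among them.

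Let $\mathcal H_\ell$ have an orthonormal basis indexed by a source together with a nearest-neighbour walk on $\{0,\dots,L\}$ from the layer of that source to $\ell$. Let $U_\ell:\mathcal H_\ell\to\mathcal H_{\ell-1}$ and $D_\ell:\mathcal H_{\ell-1}\to\mathcal H_\ell$ append one step. They are isometries, and the ranges of $U_{\ell+1}$ and $D_\ell$ are orthogonal. Represent each source by its empty walk, and the matrices by

$$W^{(\ell)}=U_\ell+\alpha_\ell^{-1/2}D_\ell^*,\qquad W^{(\ell)\top}=\alpha_\ell U_\ell^*+\alpha_\ell^{1/2}D_\ell.\tag{7}$$

Consider two vectors of layer $\ell$ obtained by applying words in the matrices to sources. Their inner product divided by $n_\ell$ converges, in probability and in mean, to their inner product in $\mathcal H_\ell$. Both are given by the same sum over non-crossing pairings. In this representation $h_{\ell-1}=U_\ell h_\ell$ and $D_\ell^*h_\ell=0$.

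This confirms the state evolution. An induction in (3) gives

$$\omega_\ell=U_\ell\hat h_\ell,\qquad b_\ell=h_\ell+\sqrt{\alpha_\ell}\,S_\ell D_\ell g_\ell,\qquad \|\hat h_\ell-h_\ell\|^2=V_\ell,\qquad \|b_\ell-h_\ell\|^2=S_\ell.$$

The first identity uses $D_\ell^*\hat h_\ell(t)=\sqrt{\alpha_\ell}\,V_\ell(t)g_\ell(t-1)$. The second uses $U_\ell^*(b_{\ell-1}-\omega_\ell)=h_\ell-\hat h_\ell$. The norms follow from orthogonality and (4).

**Reduction to linear methods:** Split $\Phi$ into blocks of consecutive factors, and let these blocks be the available matrices. Call *visible* the layers they connect.

To a schedule $\sigma$ we associate subspaces $K_\ell\subset\mathcal H_\ell$. Initially $K_0=\mathbb Ry$ and the others are zero. When $\sigma$ uses a matrix $M$ from layer $i$ to layer $j$, replace $K_j$ by $K_j+MK_i$. At the end, put $\mathrm{err}(\sigma)=\operatorname{dist}(x,K_L)^2$.

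**Lemma 2.** *An algorithm whose schedule always lies in a fixed finite set $\Sigma$ has error at least $\min_{\sigma\in\Sigma}\mathrm{err}(\sigma)$.*

*Proof.* Fix the internal randomness, and suppose first that the schedule is a fixed $\sigma$. We introduce an observer who knows at least as much as the algorithm. The observer keeps subspaces $E_\ell\subset\mathbb R^{n_\ell}$ of the visible layers, initially $E_0=\mathbb Ry$ and zero elsewhere.

Suppose the algorithm asks for $Mu$, with $M$ from layer $i$ to layer $j$. The observer picks a unit vector $v\perp E_i$ such that $u\in E_i+\mathbb Rv$, and adds $v$ to $E_i$. The observer then learns $M$ on all of $E_i$ and adds $ME_i$ to $E_j$. At the end one more vector is added to $E_L$ in the same way, so that $\hat x\in E_L$. All dimensions stay bounded, and $\|\hat x-x\|\ge\operatorname{dist}(x,E_L)$.

Let $\mathcal G$ be the product of the orthogonal groups of the visible layers. It preserves the law of the instance, meaning the blocks together with $x$ and $y$. Given the observer's knowledge, this law remains invariant under the subgroup fixing every $E_\ell$ pointwise. This follows by induction from a standard fact: if a law is invariant under a compact group and an equivariant statistic is revealed, the conditional law is almost surely invariant under the stabilizer of the revealed value.

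That subgroup acts transitively on the unit sphere of $E_i^\perp$. Replacing $v$ by a uniform unit vector of $E_i^\perp$ therefore leaves unchanged the law of the $\mathcal G$-orbit of the instance and the subspaces. The step with a uniform $v$ is $\mathcal G$-equivariant. By induction, $\operatorname{dist}(x,E_L)$ has the same law as when every $v$ is replaced by a fresh Gaussian source.

In that process, $E_L$ is spanned by distinct words applied to $y$ or to fresh sources. Their images in $\mathcal H_L$ are linearly independent. Indeed, by (7), each has a nonzero component on its own walk, issued from $x$ or from its fresh source, and its other components from that source are shorter walks. Moreover, the words applied to fresh sources are orthogonal to $x$ and to the words applied to $y$. The Gram matrix thus has an invertible limit, and $\operatorname{dist}(x,E_L)^2/n_L\to\mathrm{err}(\sigma)$ in probability.

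For an adaptive schedule, attach to each $\sigma\in\Sigma$ the algorithm that imitates the given one until it departs from $\sigma$, and uses zero vectors afterwards. The actual loss is at least the minimum of these finitely many losses. Fatou's lemma concludes. ∎

**Access to the factors:** When all factors are available, $\mathrm{err}(\sigma)$ is given by an asynchronous form of (4).

**Lemma 3.** *Start from $V_\ell=1$ and $S_\ell=\infty$ for $1\le\ell\le L$, with $S_0=\Delta$ and $V_{L+1}=1$. Each time $\sigma$ uses $W^{(\ell)}$ or $W^{(\ell)\top}$, perform respectively the update*

$$V_\ell\leftarrow(1/S_\ell+1/V_{\ell+1})^{-1}\qquad\text{or}\qquad S_\ell\leftarrow(S_{\ell-1}+V_\ell)/\alpha_\ell.$$

*At the end, $\mathrm{err}(\sigma)=(1+1/S_L)^{-1}$.*

*Proof.* For a walk $\pi$ starting at layer 0, let $\chi(\pi)=1$ if $\pi$ has never stepped back towards 0, and $\chi(\pi)=0$ otherwise. Define $\phi_\pi$ recursively, with $\phi_\emptyset=y$. If $\pi'$ extends $\pi$ by one step, put

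$$\phi_{\pi'}=\begin{cases}U_\ell\phi_\pi&\text{for a step }\ell\to\ell-1,\\ \alpha_\ell^{-1/2}D_\ell\phi_\pi+\chi(\pi)h_\ell&\text{for a step }\ell-1\to\ell.\end{cases}$$

By (7), applying the matrix of that step to $\phi_\pi$ gives a nonzero multiple of $\phi_{\pi'}$. There is one further term when the step undoes the last step of $\pi$, namely a multiple of $\phi_{\pi^-}$, where $\pi^-$ is $\pi$ without its last step.

So $K_\ell$ is spanned by the $\phi_\pi$ for which $\pi$ ends at $\ell$ and is a subsequence of $\sigma$. These vectors are linearly independent, as in Lemma 2. We can thus extend $\chi$ to a linear form by $\chi(\phi_\pi)=\chi(\pi)$.

Let $A_\ell$ be the value of $K_\ell$ at the last use of $W^{(\ell)}$. Let $B_\ell$ be the value of $K_{\ell-1}$ at the last use of $W^{(\ell)\top}$. Both are zero before the first use. Sorting the walks by their last step shows that $K_\ell$ consists of the vectors

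$$w=U_{\ell+1}u+\chi(v)h_\ell+\alpha_\ell^{-1/2}D_\ell v,\qquad u\in A_{\ell+1},\ v\in B_\ell,$$

and that $\chi(w)=\chi(v)$. For $\ell=L$ the first term is absent. For $\ell=0$ the last two are replaced by $\chi(w)y$. Define

$$V_\ell=\operatorname{dist}(h_\ell,A_\ell)^2,\qquad S_\ell=\alpha_\ell^{-1}\inf\{\|v\|^2:v\in B_\ell,\ \chi(v)=1\}.$$

By orthogonality, the minimum of $\|w-h_\ell\|^2$ under $\chi(w)=c$ is $(1-c)^2V_{\ell+1}+c^2S_\ell$. Minimizing over $c$ gives $\operatorname{dist}(h_\ell,K_\ell)^2=(1/S_\ell+1/V_{\ell+1})^{-1}$. Likewise, the minimum of $\|w\|^2$ under $\chi(w)=1$ is $V_{\ell+1}+S_\ell$. These two formulas give the updates and the final error. ∎

An iteration of ML-AMP can be run by using $W^{(1)},\dots,W^{(L)}$ and then their transposes in the same order. For that schedule Lemma 3 reproduces (4), so ML-AMP is exactly optimal for its own schedule. The next result shows that, in the square case, no other schedule does much better.

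**Theorem 3.** *Let the signal be Gaussian, the model square and $\Delta\ge0$. An algorithm that reaches error $\varepsilon\le1/2$ with at most $Q$ products by the factors and their transposes satisfies*

$$Q\ge\frac{L(L+1)(2L+1)}6\Big(\frac1\varepsilon-1-2\log\frac1\varepsilon\Big).$$

*Proof.* By Lemma 2, some schedule of length at most $Q$ has $\mathrm{err}(\sigma)\le\varepsilon$. The updates of Lemma 3 are monotone in $S_0$, so we may take $\Delta=0$. The inequalities

$$S_\ell\ge S_{\ell-1}+V_\ell,\qquad 1/V_\ell\le1/S_\ell+1/V_{\ell+1}$$

hold initially. An update lowers one variable until its own inequality is tight, and this preserves the others.

Put $p_\ell=V_{\ell+1}/S_\ell$ and $q_\ell=1-V_\ell/S_\ell\ge0$. The inequalities give

$$\frac{S_{\ell-1}}{S_\ell}\le q_\ell\le\frac{V_\ell}{V_{\ell+1}},\qquad \frac1{1+p_{\ell-1}}\le q_\ell\le\frac1{1+p_\ell},\tag{8}$$

where the first lower bound is used only for $S_\ell<\infty$, and the second only for $\ell\ge2$. Consider the potential

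$$\Psi=\sum_{\ell=1}^L\ell^2p_\ell+\sum_{\ell=2}^L\ell(\ell-1)\log q_\ell.$$

It starts at zero. We claim that each product raises it by at most 1. Suppose an update at layer $\ell$ changes $q_\ell$ to $sq_\ell$.

- An update of $S_\ell$ has $s\le1$. It changes $p_\ell$ by $(V_{\ell+1}/V_\ell)\,q_\ell(1-s)\le1-s$.
- An update of $V_\ell$ with $\ell\geq2$ and $S_\ell<\infty$ has $s\ge1$. It changes $p_{\ell-1}$ by $(S_\ell/S_{\ell-1})\,q_\ell(1-s)\le1-s$.
- An update of $V_\ell$ with $\ell=1$ or $S_\ell=\infty$ does not increase $\Psi$.

No other term of $\Psi$ changes. In the first two cases, with $\{i,j\}=\{\ell-1,\ell\}$, the increase of $\Psi$ is at most

$$i^2(1-s)+ij\log s\le i^2(1-s)+2ij(\sqrt s-1)=1-(i\sqrt s-j)^2\le1.$$

For $\ell=1$ the logarithmic term is absent and the same bound holds.

By (8) and $\ell(\ell+1)\le2\ell^2$, we obtain at the end

$$Q\ge\Psi\ge\sum_{\ell=1}^L\ell^2\big(p_\ell-2\log(1+p_\ell)\big).$$

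Moreover (8) and Lemma 3 give $p_1\ge\dots\ge p_L\ge1/\varepsilon-1\ge1$. The function $p-2\log(1+p)$ increases on $[1,\infty)$, and the claim follows. ∎

**Access to the product:** We now hide the first $k$ factors inside their product.

**Theorem 4.** *Let the signal be Gaussian, $\Delta\ge0$, and $n_0=\dots=n_k$ for some $1\le k\le L$. Let the available matrices be $M=W^{(1)}\cdots W^{(k)}$ and $W^{(k+1)},\dots,W^{(L)}$. An algorithm that uses $M$ and $M^\top$ at most $2t-1$ times in total has error at least $1-\nu_0(1-\lambda_t)$. Here $\lambda_t$ depends only on $k$ and $t$, and*

$$(et)^{-2/(k+1)}\le\lambda_t\le\Big(\frac{e(k+1)}{(t+1)^2}\Big)^{1/(k+1)}.\tag{9}$$

*If $k=L$ and $\Delta=0$, the error $\lambda_t$ is attained.*

*Proof.* The spectrum of $A=M^\top M$ converges to the Fuss–Catalan law $\mu$, whose $j$-th moment is $\binom{(k+1)j}{j}/(kj+1)$ [3], [18]. Define

$$\lambda_t=\min\Big\{\int P^2d\mu:\ \deg P\le t,\ P(0)=1\Big\}.$$

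If $k=L$ and $\Delta=0$, the estimate $x-P(\Phi^\top\Phi)x$ can be computed from $y$ with $2t-1$ products. This proves the last assertion.

*A law with an atom at zero.* Let $z_i>0$ and $w_i>0$ be the nodes and weights of the $t$-point Gauss quadrature for $z\,d\mu(z)$. Let $\tilde\mu$ put mass $w_i/z_i$ at $z_i$, and the remaining mass at 0. Then $\tilde\mu$ and $\mu$ have the same moments up to order $2t$. Taking $P(z)=\prod_i(1-z/z_i)$ shows that $\tilde\mu(\{0\})=\int P^2d\mu\ge\lambda_t$. In particular, $\tilde\mu$ is a probability measure.

*The lower bound.* By Lemma 2, it suffices to bound $\|x-By\|^2$ in $\mathcal H_L$, where $B$ is a linear combination of words with at most $2t-1$ letters $M$ or $M^\top$. The contribution of $\xi$ is orthogonal to the rest, so

$$\|x-By\|^2\ge\lim\,\mathbb E\|I-B\Phi\|_F^2/n_L.$$

A walk can leave layer 0 only through $M^\top$. Hence $B\Phi$ is a polynomial of degree at most $t$ in $A$, and it has the form $B'A\,W^{(k+1)}\cdots W^{(L)}$.

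The right-hand side above is thus a combination of normalized traces with at most $2t$ letters $A$. The matrix $A$ is orthogonally invariant and independent of the remaining factors. By asymptotic freeness [15], [17], these traces depend on $\mu$ only through its first $2t$ moments.

We may therefore replace $A$ by an independent, orthogonally invariant matrix with limiting spectrum $\tilde\mu$ and rank at most $(1-\lambda_t+o(1))n_0$. After this replacement,

$$\|I-B\Phi\|_F^2\ge n_L-\operatorname{rank}(B\Phi)\ge n_L-(1-\lambda_t+o(1))n_0.$$

*The estimate (9).* Put $a=1/(k+1)$ and $\kappa=(k+1)^{k+1}/k^k\le e(k+1)$. With $(u)_j$ the rising factorial, the $j$-th moment of $\mu$ equals

$$\frac{(a)_j}{(1+a)_j}\;\cdot\;\kappa^j\,\frac{(1+a)_j}{(1+1/k)_j}\prod_{i=2}^k\frac{(ia)_j}{(i/k)_j}.$$

Each ratio is the moment sequence of a Beta law; decompositions of this kind appear in [18]. So $\mu$ is the law of a product $TR$ of independent variables, where $T$ has density $az^{a-1}$ on $[0,1]$ and $0<R\le\kappa$. Gauss's multiplication formula gives

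$$\mathbb ER^s=\frac{\Gamma((k+1)s+2)}{\Gamma(s+1)\Gamma(ks+2)}\quad(s\ge-a),\qquad\text{so}\qquad \mathbb ER^{-a}=\frac{\sin\pi a}{\pi a}\le1.$$

Müntz's distance formula [19] states that

$$\min_{\deg P\le t,\ P(0)=1}\ \int_0^1P(z)^2\,az^{a-1}dz=\Pi_t:=\prod_{j=1}^t(1+a/j)^{-2}.$$

The class of polynomials is invariant under dilations, so conditioning on $R$ gives $\lambda_t\ge\Pi_t$. The density of $\mu$ is at most $az^{a-1}\,\mathbb ER^{-a}$ on $[0,\kappa]$, which gives $\lambda_t\le\kappa^a\Pi_t$. Finally, $(1+1/j)^a\le1+a/j\le e^{a/j}$ yields $(et)^{-2a}\le\Pi_t\le(t+1)^{-2a}$. ∎

## IV. Results for selected problems

**Solving a linear system:** Take a square model with a Gaussian signal and $\Delta=0$. Let $Q_{\rm fact}(\varepsilon)$ be the least number of products that achieves error $\varepsilon$ when the factors are available. Let $Q_{\rm prod}(\varepsilon)$ be the same number when only $\Phi$ is available. Theorems 1(a), 3 and 4 give, for every $L$ and every $\varepsilon\le1/10$,

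$$\frac{L^3}{7\varepsilon}\le Q_{\rm fact}(\varepsilon)\le\frac{L^2(L+1)}\varepsilon,$$

$$\frac2e\,\varepsilon^{-(L+1)/2}-2\le Q_{\rm prod}(\varepsilon)\le2\sqrt{e(L+1)}\;\varepsilon^{-(L+1)/2}.$$

The upper bound on $Q_{\rm fact}$ is achieved by ML-AMP. Its ratio to the bound of Theorem 3 tends to $6L/(2L+1)<3$ as $\varepsilon\to0$. At any fixed accuracy in this range, the cost is thus cubic in the depth with the factors, and exponential without them.

**Ridge regression:** Keep the same model with $0<\Delta\le1$, and fix $L$. The posterior mean is the ridge solution $(\Phi^\top\Phi+\Delta)^{-1}\Phi^\top y$, and the condition number of this system is of order $1/\Delta$. Its error $\eta$ solves $\eta^{L+1}=\Delta(1-\eta)$, so

$$\tfrac12\Delta^{1/(L+1)}\le\eta\le\Delta^{1/(L+1)}.$$

Consider the target error $(1+\frac1{L+1})\eta$. With the factors, Theorems 1(a) and 3 show that it costs $\Theta(\Delta^{-1/(L+1)})$ products as $\Delta\to0$. With $2t-1$ products by $\Phi$ and $\Phi^\top$ alone, Theorem 4 forces $(et)^{-2}\le e\Delta$, that is,

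$$t\ge e^{-3/2}\Delta^{-1/2}.$$

The square root of the condition number is therefore replaced by its $(L+1)$-th root.

The same gain holds at high accuracy. The excess error of an estimate equals its mean-squared distance to the posterior mean. By Theorem 1(b), ML-AMP brings this distance below $\delta$ in $O\big(\Delta^{-1/(L+1)}\log\frac1{\Delta\delta}\big)$ iterations.

**Sparse regression with correlated data:** We return to the first example of [1], at depth $L\ge2$. Take $P_X=\rho\,\mathcal N(0,1)+(1-\rho)\delta_0$ with $0<\rho<1$, and $\Delta=0$. Let $n_0=\dots=n_{L-1}$, with $\nu_0=\alpha>\alpha_{\rm AMP}$.

This includes underdetermined problems, because $\alpha_{\rm AMP}<1$. Indeed, the continuous function $\mathrm{mmse}(S)/S$ is below 1, vanishes at infinity, and tends to $\rho$ at zero [20].

The posterior mean for this prior is Lipschitz, so Theorem 1(c) applies to the algorithm. For fixed $\rho$ and $\alpha$, ML-AMP reaches error $\delta$ in $O(L^2+L\log(1/\delta))$ iterations.

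In contrast, every algorithm using at most $2t-1$ products by $\Phi$ and $\Phi^\top$ has error at least

$$\rho-\alpha\big(1-(et)^{-2/L}\big)\ \ge\ \rho-\frac{2\alpha}L\log(et).\tag{10}$$

To prove this, reveal the support of $x$ and the columns of $W^{(L)}$ outside it. After a rescaling, what remains is an instance with a Gaussian signal of dimension $(\rho+o(1))n_L$. A product by $\Phi$ or $\Phi^\top$ is simulated by one product with $W^{(1)}\cdots W^{(L-1)}$ and one with the unrevealed columns, or with their transposes. Apply Theorem 4 with $k=L-1$ and $\nu_0=\alpha/\rho$, and multiply the error by $\rho$. This gives (10).

Merely halving the trivial error $\rho$ thus requires $t\ge e^{\rho L/(4\alpha)-1}$. The bound covers non-linear methods such as iterative thresholding, memory AMP, and vector AMP with iterative linear solves, as long as they access only $\Phi$. In this family the condition $\alpha>\alpha_{\rm AMP}$ does not depend on the depth, while the number of products needed grows polynomially or exponentially with it, according to whether the factors are used.
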